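\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\fw}{\mathfrak w}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{On Conjugate Cut Points of Normal Homogeneous Spaces:\\
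An obstruction and a complete classification for complex flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Crittenden, every geodesic of a compact simply connected symmetric space is a shortest path up to its first conjugate point. We ask which other normal homogeneous spaces have this property. Let $G$ be a compact simple Lie group and $H$ a connected proper subgroup of maximal rank. Assume that $G/H$ is neither $F_4/Spin(8)$ nor a quaternionic flag manifold with three or more blocks. We prove that the normal metric on $G/H$ has Crittenden's property if and only if the space is symmetric, $SO(2n+1)/U(n)$, or $Sp(n+1)/(U(1)\times Sp(n))$. This settles the question for the normal metrics on all complex flag manifolds, that is, on all adjoint orbits.

The main tool applies to any compact normal homogeneous space. It shows that a linearly growing Jacobi field, of the kind found by Stoye and Zimmermann on the Stiefel manifold, forces some nearby geodesics to stop minimizing before their first conjugate point. For $2\le p\le n-2$, the Stiefel manifold $St(n,p)$ with the canonical metric therefore has non-conjugate cut points at distance less than $\pi$.
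\end{abstract}

\noindent\textbf{Keywords:} Cut points, Conjugate points, Jacobi fields, Normal homogeneous spaces, Flag manifolds, Stiefel manifold

\section{Introduction}

Finding the first conjugate point along a geodesic is a linear problem. Finding the cut point is a global one, since the geodesic has to be compared with all others. On a compact simply connected symmetric space the two points coincide, by a theorem of Crittenden \cite{Crittenden}. We call this \emph{property} (C):
\[
\text{along every geodesic, the cut point is the first conjugate point.}\tag{C}
\]
For a general metric, a point may have no conjugate cut point at all \cite{Weinstein}.

Stiefel manifolds and flag manifolds with their canonical metrics lie between these extremes. They are normal homogeneous, so their geodesics and Jacobi fields are explicit, but most of them are not symmetric. Stoye and Zimmermann \cite{SZ} computed all Jacobi fields along certain geodesics of $St(4,2)$. They found a first conjugate point at distance $2.869\ldots$ and argued that it is the cut point. Absil and Mataigne \cite{AM} found this conjugate point independently; see also \cite{SMAZ}. The approach of \cite{SZ} raises a general question: on which normal homogeneous spaces can all cut points be read off from Jacobi fields?

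In this work we answer the question for the spaces $G/H$ with $G$ simple and $H$ connected of maximal rank, leaving aside $F_4/Spin(8)$ and the quaternionic flag manifolds with at least three blocks. Property (C) then holds exactly for the symmetric spaces and for the two series
\[
SO(2n+1)/U(n)\qquad\text{and}\qquad Sp(n+1)/(U(1)\times Sp(n)),
\]
see Theorem~\ref{thm:main}. No case is left aside if $G$ has type $A$, $B$, $D$, $E$ or $G_2$, or if $G/H$ is an adjoint orbit. In types $A$, $D$ and $E$, the converse of Crittenden's theorem holds for all subgroups of maximal rank.

The starting point is a feature of the Jacobi field in \cite{SZ}: it contains the term $t\cos(t/\sqrt2)$ and is unbounded. We show that this is incompatible with (C). If all nearby first conjugate points were cut points, the initial velocities of the geodesics ending at one of them would contain an arc of a round circle. On that circle the frequencies of the geodesics and their exponentials would both be algebraic functions. The frequencies would then be constant, and the Jacobi field bounded.

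The closest earlier results are the following. Sakai \cite{Sakai} determined the cut loci of the Berger spheres. Warner \cite{Warner} related cut and conjugate loci when the first conjugate points have constant multiplicity at least two; our obstruction concerns multiplicity one. Conjugate points not caused by isometries go back to Chavel \cite{Chavel}, and Jacobi fields with linear terms appear in \cite[Theorem 2.9]{GDN}. Gorodski \cite{Gorodski} showed that a normal homogeneous space is symmetric if every Jacobi field with two zeros comes from a Killing field. That hypothesis involves all conjugate points, whereas (C) involves only the first, and the two series above show that the conclusions differ. Transcendence methods have been applied to Stiefel geodesics in \cite{WL}, to rule out closed formulas for the logarithm.

\paragraph{Organization}
Section~\ref{sec:background} collects the background. Section~\ref{sec:obstruction} proves the obstruction and applies it to the Stiefel manifold. Section~\ref{sec:roots} evaluates it near a long root and reduces the classification to the two series. Section~\ref{sec:series} proves (C) for these and states the main theorem. Section~\ref{sec:summary} is a summary.

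\paragraph{Notation}
The following symbols are used throughout.

\begin{center}\small
\begin{tabular}{ll}
Symbol & meaning\\ \hline
$\M=G/H$, $o$, $d$ & a normal homogeneous space, its base point, its dimension\\
$\fg=\fh\oplus\fm$ & orthogonal decomposition of the Lie algebra, $\fm\cong T_o\M$\\
$P_V$ & orthogonal projection onto a subspace $V\subset\fg$\\
$\Pi_X$ & orthogonal projection onto $\ker\ad X$\\
$\exp$, $\Exp$ & exponential of $G$, Riemannian exponential of $\M$ at $o$\\
$f$ & the function $f(\theta)=\frac\theta2\cot\frac\theta2$, with $f(0)=1$
\end{tabular}
\end{center}

\section{Background theory}\label{sec:background}

Our references are \cite{doCarmo} for Riemannian geometry and \cite{Helgason} for Lie theory.

\subsection{Cut points and conjugate points}

Let $G$ be a compact connected Lie group with a bi-invariant metric and $H$ a closed subgroup. The quotient metric on $\M=G/H$ is called \emph{normal}. Its geodesics from $o$ are $\Exp(tX)=\exp(tX)o$ with $X\in\fm$.

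We call $X$ \emph{minimizing} if $\dist(o,\Exp X)=\|X\|$. This is a closed condition. The \emph{cut time} of $X\neq0$ is the largest $t$ for which $tX$ is minimizing, and it depends continuously on $X$. We call $X$ a \emph{first conjugate vector} if $d\Exp$ is singular at $X$ but not at $tX$ for $0\le t<1$. The cut point never comes after the first conjugate point. Under (C), every first conjugate vector is minimizing.

\subsection{Jacobi fields of a normal metric}

Let $X,W\in\fm$ and $a=\ad X$. The Jacobi field along $\Exp(tX)$ with initial value $0$ and initial derivative $W$ is
\begin{equation}\label{eq:jacobi}
d\Exp_{tX}(tW)=\exp(tX)_*\,P_\fm\int_0^t e^{-ua}W\,du .
\end{equation}
The integral equals $t\,\Pi_XW$ plus a bounded term. Since $\langle P_\fm\Pi_XW,W\rangle=\|\Pi_XW\|^2$, this Jacobi field is bounded if and only if $\Pi_XW=0$.

Suppose that the operator norm of $a$ is less than $2\pi$. Define the symmetric operators
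\[
f_X=f\bigl(\sqrt{-a^2}\bigr)\ \text{ on }\fg,\qquad F_X=P_\fh f_X|_\fh\ \text{ on }\fh .
\]
Both depend analytically on $X$, because $f$ is even. The inverse of $\int_0^1e^{-ua}du$ is $f_X+a/2$. By \eqref{eq:jacobi}, a vector $W\in\fm$ lies in the kernel of $d\Exp_X$ exactly when $W=(f_X+a/2)Y$ for some $Y\in\fh$. As $a\fh\subset\fm$, we obtain an isomorphism
\begin{equation}\label{eq:kernel}
\ker F_X\longrightarrow\ker d\Exp_X,\qquad Y\longmapsto W=(f_X+a/2)Y,\qquad\text{with }\ \Pi_XW=\Pi_XY .
\end{equation}

\begin{definition}[Simple vector]
A vector $X\in\fm$ is \emph{simple} if $\|\ad X\|<2\pi$ and $F_X$ is positive semidefinite with one-dimensional kernel.
\end{definition}

\begin{lemma}\label{lem:simple}
The simple vectors form an analytic hypersurface $\Sigma\subset\fm$, transversal to the rays from the origin. Each of them is a first conjugate vector of multiplicity one.
\end{lemma}

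\begin{proof}
Let $X$ be simple and let $Y$ span $\ker F_X$. Then $[X,Y]\ne0$, since otherwise $F_XY=Y$. As $f'<0$ on $(0,2\pi)$, the function $t\mapsto\langle F_{tX}Y,Y\rangle$ has negative derivative on $(0,1]$. The lowest eigenvalue of $F$ is therefore analytic near $X$ with negative radial derivative, and $\Sigma$ is locally its zero set. For $t<1$ we have $F_{tX}\ge F_X$, with strict inequality on $Y$. Hence $F_{tX}$ is positive definite, and \eqref{eq:kernel} gives the last claim.
\end{proof}

\subsection{Subgroups of maximal rank}\label{sec:maxrank}

Let $G$ be simple, and let $H$ be a connected proper closed subgroup containing a maximal torus with Lie algebra $\ft$. Then $G/H$ is simply connected, and its normal metric is unique up to scale. We regard the roots $\Phi$ as vectors in $\ft$ and write $\fg_\beta=\fg_{-\beta}$ for the real root planes. If there is only one root length, all roots are called long.

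The roots split as $\Phi=\Phi_\fh\sqcup\Phi_\fm$. The set $\Phi_\fh=-\Phi_\fh$ is \emph{closed}: a root that is a sum of two of its elements belongs to it. If no root of $\Phi_\fm$ is a sum of two others, then $[\fm,\fm]\subset\fh$ and $G/H$ is symmetric.

The proper closed subsystems containing all long roots are
\[
D_n\subset B_n,\qquad A_2\subset G_2,\qquad D_4,\,B_4\subset F_4,\qquad C_{n_1}\times\dots\times C_{n_k}\subset C_n .
\]
The corresponding spaces are round spheres, the Cayley plane, quaternionic Grassmannians, and
\begin{equation}\label{eq:excluded}
F_4/Spin(8),\qquad Sp(n_1+\dots+n_k)/(Sp(n_1)\times\dots\times Sp(n_k))\quad(k\ge3).
\end{equation}

\section{An obstruction to conjugate cut points}\label{sec:obstruction}

In this section $\M$ is any compact normal homogeneous space.

\begin{theorem}\label{thm:obstruction}
Let $X$ be a simple vector and let $Y$ span $\ker F_X$. If all simple vectors near $X$ are minimizing, then $\Pi_XY=0$. Equivalently, the Jacobi field along $\Exp(tX)$ that vanishes at $t=0$ and $t=1$ is bounded.
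\end{theorem}

The first step of the proof is Jacobi's envelope argument. The second parallels the classical fact that the lines of curvature of a Dupin hypersurface are circles \cite{Pinkall}.

\begin{proof}
Shrink $\Sigma$ to a neighborhood of $X$ in which all vectors are minimizing. Choose a smooth field $W(\xi)$, $\xi\in\Sigma$, spanning $\ker d\Exp_\xi$. Write $v(\xi)=d\Exp_\xi(\xi)$ for the terminal velocity. The Gauss lemma reads
\begin{equation}\label{eq:gauss}
\langle v(\xi),d\Exp_\xi(\zeta)\rangle=\langle \xi,\zeta\rangle,\qquad \zeta\in\fm .
\end{equation}
In particular $W(\xi)\perp\xi$.

\emph{Step 1: $W$ is tangent to $\Sigma$.}
Suppose that this fails at $\xi_0$. Near $\xi_0$ there is then a smooth function $\kappa$ such that $-\xi+\kappa(\xi)W(\xi)$ is tangent to $\Sigma$. Let $\xi(s)$ be the integral curve of this field starting at $\xi_0$. Then $\|\xi(s)\|=e^{-s}\|\xi_0\|$, and the curve $\Exp\xi(s)$ has velocity $-v(\xi(s))$.

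Fix a small $s>0$. Follow the radial geodesic to $\Exp\xi(s)$, and then this curve backwards to $\Exp\xi_0$. The total length is
\[
e^{-s}\|\xi_0\|+\int_0^se^{-u}\|\xi_0\|\,du=\|\xi_0\| .
\]
The path is thus a shortest one, hence a geodesic. It arrives in the direction $v(\xi_0)$, so it is the radial geodesic of $\xi_0$. This gives $\xi(s)=e^{-s}\xi_0$, which contradicts the transversality in Lemma~\ref{lem:simple}.

\emph{Step 2: the fibers of $\Exp|_\Sigma$ are arcs of round circles.}
By Step 1, $\Exp|_\Sigma$ has constant rank $d-2$. After further shrinking, it is a submersion onto a submanifold $N$ of codimension two, and its fibers are integral curves of $W$. The norm is constant on the fibers, so $\frac12\|\xi\|^2=\phi(\Exp\xi)$ for a smooth function $\phi$ on $N$.

Put $q=\Exp X$ and let $\xi$ run through the fiber over $q$. By \eqref{eq:gauss}, the projection of $v(\xi)$ onto $T_qN$ is the gradient of $\phi$ at $q$. Also $\|v(\xi)\|=\|X\|$. Since $N$ has codimension two, all these vectors lie on one round circle in $T_q\M$.

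Let $\fm_q$ be the orthogonal complement of the isotropy algebra at $q$. Evaluating Killing fields at $q$ is a linear isometry $\fm_q\to T_q\M$. We have $\xi=\Ad(\exp\xi)\xi\in\Ad(\exp\xi)\fm=\fm_q$, and the isometry sends $\xi$ to $v(\xi)$. So the fiber itself is an arc of a circle
\[
X(s)=C_0+C_1\cos s+C_2\sin s\in\fm,\qquad X(0)=X,\quad 0\neq X'(0)\in\ker d\Exp_X .
\]

\emph{Step 3: the frequencies are constant along the circle.}
By Mostow's theorem \cite{Mostow}, $\M$ has a $G$-equivariant embedding into a finite-dimensional unitary representation of $G$. We regard $o$ and $q$ as vectors and $X(s)$ as a skew-Hermitian matrix. Then $e^{X(s)}o=q$ for small $|s|$.

On a suitable subinterval, $X(s)=\sum_k i\lambda_k(s)P_k(s)$ with distinct analytic eigenvalues and analytic spectral projections. These are branches of algebraic functions of $z=e^{is}$. Applying $P_k$ gives
\[
e^{i\lambda_k}P_k\,o=P_k\,q .
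\]
If $P_ko\not\equiv0$, then both $\lambda_k$ and $e^{i\lambda_k}$ are algebraic. A non-constant algebraic function has a pole on its compact Riemann surface, and there its exponential has an essential singularity. Hence $\lambda_k$ is constant.

Taking the product over these $k$, we obtain $\prod_k(X(s)-i\lambda_k)\,o=0$ on the subinterval, and by analyticity for all $s$. Let $\ell_k$ be the Lagrange polynomials for the nodes $i\lambda_k$. Then
\[
\Exp(tX(s))=e^{tX(s)}o=\sum_k e^{it\lambda_k}\,\ell_k(X(s))\,o .
\]
The derivative with respect to $s$ at $s=0$ is bounded in $t$. So the Jacobi field with initial derivative $X'(0)$ is bounded, and $\Pi_XY=0$ follows from \eqref{eq:jacobi} and \eqref{eq:kernel}.
\end{proof}

We apply this to the conjugate point of \cite{SZ,AM}. The canonical metric on $St(n,p)=SO(n)/SO(n-p)$ is the normal metric induced by $\frac12\tr(X^TY)$. Let $\omega\approx2.0288$ be the root of $\omega\cot\omega=-1$ in $(0,\pi)$.

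\begin{corollary}\label{cor:stiefel}
Let $2\le p\le n-2$ and $\varepsilon>0$. Under the canonical metric, $St(n,p)$ has a geodesic whose cut point is not conjugate and lies at distance less than $\sqrt2\,\omega+\varepsilon$.
\end{corollary}

\begin{proof}
Let $E_{kl}=e_ke_l^T-e_le_k^T$ and $X=\omega(E_{p+1,1}+E_{p+2,2})$. Then $\|X\|=\sqrt2\,\omega$ and $\|\ad X\|=2\omega<2\pi$. The basis $E_{kl}$, $p<k<l$, of $\fh$ diagonalizes $F_X$, with the following eigenvalues.

On the coordinates $1,2,p+1,p+2$, the vector $X$ lies in one ideal of $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. The vector $Y=E_{p+1,p+2}$ is orthogonal to $X$ and has components of equal norm in the two ideals. Its eigenvalue is thus $\frac12(1+f(2\omega))=0$. The other eigenvalues are $f(\omega)>0$ or $1$.

So $X$ is simple. The component of $Y$ in the second ideal commutes with $X$, whence $\Pi_XY\ne0$. By Theorem~\ref{thm:obstruction}, there are non-minimizing first conjugate vectors arbitrarily close to $X$.
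\end{proof}

\begin{remark}
The remark closing Section 3 of \cite{SZ} asserts that non-conjugate cut points of $St(n,p)$ lie at distance at least $\pi$. Since $\sqrt2\,\omega<\pi$, Corollary~\ref{cor:stiefel} shows that this is not so. Klingenberg's lemma, which is used there, applies only to a nearest cut point. The corollary does not contradict the conclusion of \cite{SZ} that $\Exp X$ itself is a cut point.
\end{remark}

\section{The obstruction near a long root}\label{sec:roots}

\subsection{A second-order expansion}

Let $G$ be simple and let $\fs\cong\mathfrak{su}(2)$ be the subalgebra of a long root $\alpha$. Choose a basis $I_1,I_2,I_3$ of $\fs$ with $[I_1,I_2]=I_3$ and cyclically. We assume
\begin{equation}\label{eq:position}
I_3\in\fh,\qquad I_1,I_2\in\fm .
\end{equation}
The subgroup $H$ need not have maximal rank in this subsection.

Since $\alpha$ is long, there is an orthogonal decomposition $\fg=\fs\oplus\fc\oplus\fw$. Here $\fc$ is the centralizer of $\fs$, and on $\fw$ the skew operators $j_k=2\ad I_k$ satisfy the quaternion relations $j_k^2=-1$, $j_1j_2=j_3$. As $\fh$ is invariant under $\ad I_3$, we have
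\[
\fh=\R I_3\oplus(\fh\cap\fc)\oplus(\fh\cap\fw).
\]
On these three summands, $F_{\pi I_1}$ acts as $f(\pi)=0$, $f(0)=1$ and $f(\pi/2)=\pi/4$. So $\pi I_1$ is simple.

The space $\fw_0=(\fw\cap\fm)\cap j_1(\fw\cap\fm)$ is invariant under all $j_k$. For $w\in\fw$, define $\mu(w)\in\fc$ by
\begin{equation}\label{eq:mu}
\langle\mu(w),c\rangle=\langle[c,w],j_3w\rangle\qquad\text{for all }c\in\fc .
\end{equation}
Because $\ad c$ commutes with the $j_k$, we also have $P_\fc[j_1w,j_2w]=-\mu(w)$. Finally, put
\[
\eta(w)=\frac1{\pi^2}P_\fm\,\mu(w)+\frac1{2\pi}P_\fh\,\mu(w).
\]

\begin{proposition}\label{prop:expansion}
Assume \textup{(C)} and \eqref{eq:position}. Let $w\in\fw_0$ and $c\in\fc\cap\fm$. Let $\fk\subset\fg$ be a subalgebra containing $\fs$, $w$ and $c$, and let $\psi$ be an invariant polynomial on the Lie algebra $\fk\cap\fc$. Then
\begin{equation}\label{eq:test}
\langle\eta(w),\nabla \psi(c)\rangle=0 .
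\end{equation}
Moreover, $[\fc\cap\fm,\fw_0]$ is orthogonal to $\fw_0$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:simple}, there is an analytic function $\tau$ with $\tau(0)=\pi$ such that
\[
X=\tau(\varepsilon)I_1+\varepsilon w+\varepsilon^2c
\]
is simple for small $\varepsilon$. Let $Y$ span $\ker F_X$, normalized to have $\fs$-component $I_3$. The automorphism $\Ad\exp(2\pi I_3)$ preserves $\fh$, fixes $\fs\oplus\fc$ and is $-1$ on $\fw$. Therefore $\tau$ is even, and
\[
Y=I_3+\varepsilon Y_1+\varepsilon^2Y_2+O(\varepsilon^3),\qquad Y_1\in\fh\cap\fw,\quad Y_2\in\fh\cap\fc .
\]

We first conjugate $X$ into $\fs\oplus\fc$. Since $\ad I_1$ is invertible on $\fw$, the inverse function theorem, applied within $\fk$, gives
\[
X=e^{\ad R}\hat X,\qquad R\in\fk\cap\fw,\quad \hat X\in\fs\oplus(\fk\cap\fc),
\]
with $R$ odd and $\hat X$ even in $\varepsilon$. Comparing coefficients, we find
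\[
R=\varepsilon r+O(\varepsilon^3),\quad r=\tfrac2\pi j_1w,\qquad
\hat X=\pi I_1+O(\varepsilon^2),\qquad
P_\fc\hat X=\varepsilon^2\bigl(c+\nu(w)\bigr)+O(\varepsilon^4),
\]
where $\nu(w)=-\frac12P_\fc[r,w]$ is quadratic in $w$.

Next we determine $\hat Y=e^{-\ad R}Y$. The equation $F_XY=0$ says that
\[
V:=e^{\ad R}f_{\hat X}\hat Y\in\fm .
\]
We have $[r,I_3]=-\frac1\pi j_2w$, so the first-order term of $\hat Y$ is $Y_1+\frac1\pi j_2w$. The constant term of $f_{\hat X}\hat Y$ vanishes. Thus $f_{\hat X}\hat Y$ and $V$ have the same first-order term $\frac\pi4Y_1+\frac14j_2w$. Since $j_2w\in\fm$, it follows that $Y_1=0$.

At second order, $P_\fc\hat Y=\varepsilon^2y+O(\varepsilon^3)$ with
\begin{equation}\label{eq:y1}
y=Y_2+\tfrac12P_\fc[r,[r,I_3]]=Y_2+\tfrac1{\pi^2}\mu(w).
\end{equation}
The operator $f_{\hat X}$ commutes with $P_\fc$ and equals $1+O(\varepsilon^4)$ on $\fc$. So the second-order term of $P_\fc V$ is
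\begin{equation}\label{eq:y2}
y+\tfrac14P_\fc[r,j_2w]=y-\tfrac1{2\pi}\mu(w),
\end{equation}
and it lies in $\fm$. Now \eqref{eq:y1} determines $P_\fm y$, and \eqref{eq:y2} determines $P_\fh y$. The result is $y=\eta(w)$.

We may take $\psi$ homogeneous. The vector $\nabla\psi(P_\fc\hat X)\in\fc$ commutes with $P_\fc\hat X$ and with $\fs$, hence with $\hat X$. By Theorem~\ref{thm:obstruction} it is orthogonal to $\hat Y$. The leading term in $\varepsilon$ gives
\[
\langle\eta(w),\nabla\psi(c+\nu(w))\rangle=0 .
\]
Replace $w$ by $sw$, divide by $s^2$ and let $s\to0$. This proves \eqref{eq:test}.

For the last claim take $\fk=\fg$ and $\psi=\frac12\|\cdot\|^2$. Then $\langle[c,w],j_3w\rangle=0$ for all $w\in\fw_0$. The operator $j_3\ad c$ is symmetric on $\fw$, and $j_3\fw_0=\fw_0$. Polarization gives $[c,\fw_0]\perp\fw_0$.
\end{proof}

\subsection{Three conditions on the roots}

Now let $H$ have maximal rank, as in Section~\ref{sec:maxrank}. In a root system of type $C_3$, we write the long roots as $\pm2\epsilon_i$ and the short roots as $\pm\epsilon_i\pm\epsilon_j$.

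\begin{lemma}\label{lem:conditions}
Assume \textup{(C)}. For a long root $\alpha\in\Phi_\fm$, let $S(\alpha)=\{\beta\in\Phi_\fm\mid\alpha-\beta\in\Phi_\fm\}$. Then:
\begin{itemize}
\item[\textup{(R1)}] $S(\alpha)$ contains no long root.
\item[\textup{(R2)}] If $\beta,\beta'\in S(\alpha)$, then $\beta-\beta'\notin\Phi_\fm$.
\item[\textup{(R3)}] No closed subsystem of type $C_3$ meets $\Phi_\fh$ in exactly $\{\pm(\epsilon_1-\epsilon_2),\pm2\epsilon_3\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition \eqref{eq:position} holds with $I_3\in\ft$. The operator $j_1$ exchanges $\fg_\beta$ and $\fg_{\alpha-\beta}$, so $\fw_0$ is the sum of the $\fg_\beta$ with $\beta\in S(\alpha)$. All these roots satisfy $\beta-\frac12\alpha\perp\alpha$. For $0\neq w\in\fg_\beta$, formula \eqref{eq:mu} shows that $\mu(w)$ is a non-zero multiple of $\beta-\frac12\alpha\in\ft\subset\fh$. The same is then true of $\eta(w)$.

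(R1) Suppose that $\beta\in S(\alpha)$ is long, and put $\fk=\ft+\fg_\alpha+\fg_\beta+\fg_{\alpha-\beta}$. Then $\fk\cap\fc=\ft\cap\alpha^\perp$ is abelian. The linear function $\psi=\langle\,\cdot\,,\beta-\frac12\alpha\rangle$ is invariant and violates \eqref{eq:test}.

(R2) Suppose that $\delta=\beta-\beta'\in\Phi_\fm$. It is orthogonal to the long root $\alpha$, so $\fg_\delta\subset\fc\cap\fm$. But $[\fg_\delta,\fg_{\beta'}]$ is not orthogonal to $\fg_\beta$, contrary to Proposition~\ref{prop:expansion}.

(R3) Let $\fk\cong\mathfrak{sp}(3)$ belong to such a subsystem. Take $\alpha=2\epsilon_1$ and $\beta=\epsilon_1+\epsilon_3\in S(\alpha)$. Then $\fk\cap\fc$ is the algebra $\mathfrak{sp}(2)$ of skew-Hermitian quaternionic matrices on the indices $2,3$. It meets $\fh$ in the diagonal matrices with first entry in $\R\mathbf i$, and $\eta(w)$ is a non-zero multiple of $\diag(0,\mathbf i)$. Choose a unit quaternion $b$ with $b\,\mathbf j\,\bar b=\mathbf i$, and put
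\[
c=\begin{bmatrix}\mathbf j&-\bar b\\ b&0\end{bmatrix}\in\fm,\qquad \psi(c)=\operatorname{Re}\tr c^4 .
\]
Then $\nabla\psi(c)$ is a non-zero multiple of $c^3$, whose lower right entry is $-b\,\mathbf j\,\bar b=-\mathbf i$. This violates \eqref{eq:test}.
\end{proof}

\begin{proposition}\label{prop:list}
Suppose that $\Phi_\fm$ contains a long root and that \textup{(R1)--(R3)} hold. Then $(\fg,\fh)$ is a symmetric pair, $(\mathfrak{so}(2n+1),\mathfrak u(n))$, or $(\mathfrak{sp}(n+1),\mathfrak u(1)\oplus\mathfrak{sp}(n))$.
\end{proposition}

\begin{proof}
On the long roots, define $\chi=1$ on $\Phi_\fh$ and $\chi=-1$ on $\Phi_\fm$. By closedness and (R1), $\chi(\beta+\gamma)=\chi(\beta)\chi(\gamma)$ whenever all three are long roots. So $\chi$ extends to a non-trivial character of the lattice spanned by the long roots.

\emph{Types $A$, $D$, $E$.} All roots are long, so the pair is symmetric.

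\emph{Type $C_n$, $n\ge2$.} Up to the Weyl group, $\fh$ is a sum of diagonal blocks $\mathfrak u(k_a)$ and $\mathfrak{sp}(n_b)$. At least one block is unitary, say the one containing the index $1$. Then $S(2\epsilon_1)$ consists of the roots $\epsilon_1\pm\epsilon_j$ with $j$ outside this block. By (R2), all roots involving only outside indices lie in $\Phi_\fh$. Hence $\fh=\mathfrak u(k)\oplus\mathfrak{sp}(n-k)$. If $k=n$ the pair is symmetric, and otherwise (R3) gives $k=1$.

\emph{Type $B_n$, $n\ge3$.} The long roots $\pm e_i\pm e_j$ form a system $D_n$. The value $\chi(2e_i)=\chi(e_i+e_j)\chi(e_i-e_j)$ does not depend on $i$.

If it is $-1$, then after sign changes the long roots of $\Phi_\fh$ are the $e_i-e_j$, a system $A_{n-1}$. Together with any short root they would generate all of $\Phi$. So $\fh=\mathfrak u(n)$.

If it is $1$, then after a permutation the long roots of $\Phi_\fh$ form $D_k\times D_{n-k}$ with $0<k<n$. Let $i\le k<j$, so that $e_i\pm e_j\in\Phi_\fm$. By (R2), $e_i$ and $e_j$ are not both in $\Phi_\fm$. By closedness, they are not both in $\Phi_\fh$. Hence $\Phi_\fh$ is $B_k\times D_{n-k}$ or $D_k\times B_{n-k}$, and the pair is symmetric.

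\emph{Type $G_2$.} By (R1), some long root $\beta$ lies in $\Phi_\fh$. Every root of $\Phi_\fh$ other than $\pm\beta$ is orthogonal to $\beta$, as otherwise $\Phi_\fh$ would contain all long roots. If there is such a root, we obtain the symmetric space $G_2/SO(4)$. If not, all short roots lie in $\Phi_\fm$. A long root in $\Phi_\fm$ is the sum of two short roots whose difference is short, and this violates (R2).

\emph{Type $F_4$.} The long roots form a system $D_4$. It lies in three subsystems $B_4$, which partition the short roots. The analysis of type $B$ applies to each of them. The Weyl group of $F_4$ induces triality on $D_4$, under which $A_3$ and $D_3$ are equivalent. So we may assume that the long roots of $\Phi_\fh$ form $D_2\times D_2$ or $D_3\times D_1$.

In the first case, each $B_4$ contributes four short roots to $\Phi_\fh$. Thus $\Phi_\fh$ has twelve short roots and four mutually orthogonal pairs of long roots. Its components have types $C_{k_a}$ with $\sum k_a=4$ and $\sum 2k_a(k_a-1)=12$. So it is $C_3\times C_1$, and the pair is symmetric.

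In the second case, $e_2+e_3\in\Phi_\fh$ and $e_4\pm e_1\in\Phi_\fm$, and exactly one of $e_1,e_4$ lies in $\Phi_\fh$. Put
\[
2\epsilon_1=e_4+e_1,\qquad 2\epsilon_2=\pm(e_4-e_1),\qquad 2\epsilon_3=e_2+e_3,
\]
with the sign chosen so that $\epsilon_1-\epsilon_2\in\Phi_\fh$. The roots in the span of these vectors form a system $C_3$. By closedness it meets $\Phi_\fh$ in $\{\pm(\epsilon_1-\epsilon_2),\pm2\epsilon_3\}$, which violates (R3).
\end{proof}

\section{Explicit cut points on the two remaining series}\label{sec:series}

\subsection{The spaces $SO(2n+1)/U(n)$}

Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$. On $\R^{n+1}\oplus\R^{n+1}$ consider the complex structure $J_0=\left[\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right]$. Let $G\cong SO(2n+1)$ be the stabilizer of $(0,e_0)$. The stabilizer of $J_0$ in $G$ is $H\cong U(n)$, and it also fixes $(e_0,0)$. We identify $\M=G/H$ with the $G$-orbit of $J_0$, a component of the space of orthogonal complex structures. Put
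\[
\mathcal Z=\{J\in\M\mid\det(J+J_0)=0\}.
\]
Sending $J$ to its $i$-eigenspace makes $\M$ a connected complex manifold. The set $\mathcal Z$ consists of those $J$ for which this eigenspace meets the $(-i)$-eigenspace of $J_0$ non-trivially. It is a proper complex subvariety, so its real dimension is at most $d-2$.

\begin{proposition}\label{prop:spinor}
Along every geodesic from $J_0$, the first point in $\mathcal Z$ is both the cut point and the first conjugate point. In particular, $\mathcal Z$ is the cut locus of $J_0$.
\end{proposition}

We turn geodesics into paths of orthonormal frames and compare their energies. The identity in Step 3 is a matrix version of one used for sphere-valued harmonic maps \cite{JK}. Matrix norms in the proof are Frobenius norms.

\begin{proof}
\emph{Step 1: a normal form.}
For $T\in\mathfrak{so}(n+1)$, let $T_1$ be obtained by setting row and column $0$ to zero. We claim that every $X\in\fm$ is $H$-conjugate to
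\[
X_T=\diag(T,-T_1)\in\fm\qquad\text{with $T$ tridiagonal.}
\]
Indeed, $X$ consists of a vector $b\in\C^n$ and an antilinear skew map $A$ of $\C^n$. Choose a unit vector $u_1$ with $b\in\R u_1$. Obtain $u_{k+1}$ by orthonormalizing $Au_k$ against $u_1,\dots,u_k$; if the remainder is zero, take any further orthonormal vector. In this unitary basis, $A$ has a skew-symmetric Hessenberg matrix with real subdiagonal. That matrix is real tridiagonal, which proves the claim.

Let $D=\diag(1,-1,1,\dots)$, which anticommutes with $T$ and $T_1$. Let $E=[e_1,e_3,\dots]$ be the frame of its $(-1)$-eigenspace. Put
\[
R=e^{T_1/2}e^{T/2},\qquad g=e^{T_1/2}e^Te^{T_1/2}=RDR^{-1}D .
\]
The endpoint $J=\Exp X_T$ satisfies
\begin{equation}\label{eq:endpoint}
JJ_0^{-1}=\diag\bigl(e^Te^{T_1},\,(e^Te^{T_1})^{-1}\bigr).
\end{equation}
The matrix $e^Te^{T_1}$ is conjugate to $g$ by $e^{T_1/2}$, which fixes $e_0$. Hence the numbers $e_0^Tg^ke_0$, $k\in\mathbb Z$, depend only on the $H$-orbit of $J$.

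Further, $I+g=(RD+DR)R^{-1}D$, and $RD+DR$ is block diagonal for the eigenspaces of $D$. Complementary principal minors of $R\in SO(n+1)$ are equal. With \eqref{eq:endpoint} this gives
\begin{equation}\label{eq:wall}
\Exp X_T\in\mathcal Z\iff\det(E^TRE)=0 .
\end{equation}

\emph{Step 2: the first time in $\mathcal Z$.}
Define a path of orthonormal frames by
\[
V(t)=e^{tT_1/2}E\quad(0\le t\le1),\qquad V(t)=e^{T_1/2}e^{(t-1)T/2}E\quad(1\le t\le2).
\]
Its energy is $\int_0^2\|V'\|^2dt=\frac18\|X_T\|^2$. It satisfies $V''=-V\Lambda$, where the positive semidefinite matrix $\Lambda(t)$ equals $-\frac14E^TT_1^2E$ on $[0,1)$ and $-\frac14E^TT^2E$ on $(1,2]$. We also have
\begin{equation}\label{eq:boundary}
E^TV'(0)=0,\qquad e_0^TV(1)=0,\qquad V'(1^+)-V'(1^-)=\tfrac12e_0e_0^TTE .
\end{equation}

For $\tau>0$, consider the quadratic form
\[
Q_\tau(x)=\int_0^2\bigl(\|x'\|^2-\tau^2x^T\Lambda x\bigr)\,dt
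\]
on vector-valued functions of class $H^1$ with $x(2)=0$. For $T\neq0$, it is positive definite up to a first value $\tau_0(T)<\infty$, at which it degenerates. By the Rayleigh quotient, $\tau_0$ is continuous in $T$.

The form $Q_1$ is degenerate exactly when $x''=-\Lambda x$ has a non-zero $C^1$ solution with $x'(0)=0$ and $x(2)=0$. By \eqref{eq:boundary}, the solutions with $x'(0)=0$ are spanned by the columns of $V(t)^TE$. So degeneracy is equivalent to \eqref{eq:wall}. Rescaling $T$, we see that $\tau_0(T)$ is the first $\tau>0$ with $\Exp(\tau X_T)\in\mathcal Z$. As $H$ is compact and preserves $\mathcal Z$, this first time is a continuous function $\tau_0$ on $\fm\setminus\{0\}$.

\emph{Step 3: $X_T$ is minimizing if $\tau_0(T)>1$.}
We may assume that $e_0$ is a cyclic vector of $g$, because this holds for a dense set of $T$. Indeed, it amounts to the non-vanishing of an analytic function of $T$. That function is not identically zero: replacing $T$ by $\varepsilon T$ gives $(g-I)/\varepsilon\to T+T_1$, and $e_0$ is cyclic for a tridiagonal matrix whose subdiagonal entries are all non-zero.

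Take a shortest geodesic to $\Exp X_T$, and let $X_{\tilde T}$ be a normal form of its initial velocity. By Step 1, $e_0^Tg^ke_0=e_0^T\tilde g^ke_0$ for all $k$. So there is an orthogonal matrix $U$ with $Ug^ke_0=\tilde g^ke_0$ for all $k\in\mathbb Z$. It fixes $e_0$ and satisfies $Ug=\tilde gU$. It commutes with $D$, since $Dg^ke_0=g^{-k}e_0$ and likewise for $\tilde g$.

Replace $\tilde T$ by $U^T\tilde TU$. This matrix still anticommutes with $D$, and $\|X_{\tilde T}\|$ is unchanged. Now $\tilde g=g$, so $\tilde RD\tilde R^{-1}=RDR^{-1}$. Hence $\tilde REO=RE$ for an orthogonal matrix $O$. Let $\tilde V$ be the path of $\tilde T$, multiplied on the right by $O$, and put $\delta=\tilde V-V$. Then
\[
\delta(0)=E(O-I),\qquad e_0^T\delta(1)=0,\qquad\delta(2)=0 .
\]
By \eqref{eq:boundary}, integration by parts produces no boundary or jump terms, so
\[
\int_0^2\tr(V'^T\delta')\,dt=\int_0^2\tr(\Lambda V^T\delta)\,dt .
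\]
Both frames are orthonormal, which gives $V^T\delta+\delta^TV=-\delta^T\delta$. Therefore
\[
\tfrac18\bigl(\|X_{\tilde T}\|^2-\|X_T\|^2\bigr)
=\int_0^2\bigl(\|\delta'\|^2+2\tr(V'^T\delta')\bigr)dt
=\int_0^2\bigl(\|\delta'\|^2-\tr(\delta\Lambda\delta^T)\bigr)dt .
\]
The right-hand side is the sum of $Q_1$ over the rows of $\delta$, and it is non-negative. So $X_T$ is minimizing. By rescaling and continuity, $\tau_0(X)X$ is minimizing for every $X\ne0$.

\emph{Step 4: these points are conjugate.}
The vectors $\tau_0(X)X$ with $\|X\|=1$ form a topological hypersurface of $\fm$, which $\Exp$ maps into $\mathcal Z$. If $d\Exp$ were regular at one of them, $\mathcal Z$ would contain a topological manifold of dimension $d-1$. This is impossible. So $\tau_0(X)X$ is both conjugate and minimizing, and the claim follows.
\end{proof}

\subsection{The spaces $Sp(n+1)/(U(1)\times Sp(n))$}

Here $\M$ is the unit sphere of $\mathbb H\oplus\mathbb H^n$ modulo right multiplication by unit complex numbers, and $o=[1:0]$. The fixed set of $Sp(n-1)$ is the totally geodesic submanifold
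\[
\M_1=Sp(2)/(U(1)\times Sp(1))\cong SO(5)/U(2)
\]
with its normal metric. It has property (C) by Proposition~\ref{prop:spinor}.

Every geodesic from $o$ can be moved into $\M_1$ by an element of $Sp(n)$. Two points of $\M_1$ that are equivalent under $Sp(n)$ are already equivalent under $Sp(1)$. So the distances from $o$ in $\M$ and in $\M_1$ agree on $\M_1$. A geodesic of $\M_1$ starting at $o$ thus has the same cut point in both spaces. This point is conjugate in $\M_1$, hence in $\M$. So $\M$ has property (C).

\subsection{The classification}

Let $G/H$ be as in Section~\ref{sec:maxrank} and not one of the spaces \eqref{eq:excluded}. If $\Phi_\fh$ contains all long roots, the space is symmetric. Otherwise, by Lemma~\ref{lem:conditions} and Proposition~\ref{prop:list}, property (C) leaves only symmetric spaces and the two series. The symmetric spaces have (C) by \cite{Crittenden}, and we have just verified (C) for the two series.

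Suppose that (C) fails. Since the cut time is continuous, the unit vectors with a non-conjugate cut point form a non-empty open set. Their tangent cut points form a topological hypersurface of $\fm$, near which $\Exp$ is a local diffeomorphism. We arrive at the main result.

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected simple Lie group and $H$ a connected proper closed subgroup of maximal rank. Give $\M=G/H$ its normal metric. Assume that $\M$ is neither $F_4/Spin(8)$ nor a quaternionic flag manifold with at least three blocks. Then the following are equivalent.
\begin{enumerate}
\item Along every geodesic, the cut point is the first conjugate point.
\item $\M$ is a symmetric space, or $SO(2n+1)/U(n)$ with $n\ge2$, or $Sp(n+1)/(U(1)\times Sp(n))$ with $n\ge1$.
\end{enumerate}
If these conditions fail, a non-empty open set of geodesics stop minimizing strictly before their first conjugate point, and the cut locus contains a topological hypersurface.
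\end{theorem}

The isotropy group of an adjoint orbit has a center of positive dimension, whereas the isotropy groups in \eqref{eq:excluded} are semisimple. An adjoint orbit of a general compact group is a Riemannian product of orbits of the simple factors. A product has (C) exactly when all its factors do. This gives a statement without exclusions.

\begin{corollary}
An adjoint orbit of a compact connected Lie group, with a normal metric of that group, has property \textup{(C)} if and only if each of its factors is a Hermitian symmetric space, $SO(2n+1)/U(n)$, or $Sp(n+1)/(U(1)\times Sp(n))$.
\end{corollary}

\begin{remark}
The two series also carry Hermitian symmetric metrics, but their normal metrics are not symmetric. Each member contains $SO(5)/U(2)$ as a totally geodesic submanifold. That space is positively curved with pinching $1/16$ \cite[Theorem 1.1]{GDN}, while a positively curved symmetric space has pinching $1$ or $1/4$.
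\end{remark}

\section{Summary}\label{sec:summary}

On a compact normal homogeneous space, an unbounded Jacobi field at a simple vector forces some nearby geodesics to reach their cut point before their first conjugate point. On the Stiefel manifolds with $2\le p\le n-2$, this produces non-conjugate cut points at distance less than $\pi$.

Near a long root, the same obstruction yields three conditions on root systems. These determine the spaces $G/H$ with Crittenden's property for $G$ simple and $H$ connected of maximal rank, apart from those in \eqref{eq:excluded}, and they settle all adjoint orbits. Two non-symmetric series have the property. For $SO(2n+1)/U(n)$, the cut locus is the set $\det(J+J_0)=0$.

We have not decided $F_4/Spin(8)$ or the quaternionic flag manifolds with three or more blocks. All their long roots belong to $\fh$, so the expansion of Section~\ref{sec:roots} has no starting point there. A classification for subgroups of lower rank is also left open.

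\begin{thebibliography}{99}\small

\bibitem{AM} P.-A. Absil and S. Mataigne, The ultimate upper bound on the injectivity radius of the Stiefel manifold, arXiv:2403.02079.

\bibitem{doCarmo} M. P. do Carmo, \emph{Riemannian Geometry}, Birkh\"auser, 1992.

\bibitem{Chavel} I. Chavel, Isotropic Jacobi fields, and Jacobi's equations on Riemannian homogeneous spaces, \emph{Comment. Math. Helv.} 42 (1967), 237--248.

\bibitem{Crittenden} R. Crittenden, Minimum and conjugate points in symmetric spaces, \emph{Canad. J. Math.} 14 (1962), 320--328.

\bibitem{GDN} J. C. Gonz\'alez-D\'avila and A. M. Naveira, Existence of non-isotropic conjugate points on rank one normal homogeneous spaces, arXiv:1203.4676.

\bibitem{Gorodski} C. Gorodski, Jacobi fields on normal homogeneous Riemannian manifolds, arXiv:math/0506071.

\bibitem{Helgason} S. Helgason, \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}, Academic Press, 1978.

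\bibitem{JK} W. J\"ager and H. Kaul, Rotationally symmetric harmonic maps from a ball into a sphere and the regularity problem for weak solutions of elliptic systems, \emph{J. Reine Angew. Math.} 343 (1983), 146--161.

\bibitem{Mostow} G. D. Mostow, Equivariant embeddings in Euclidean space, \emph{Ann. of Math.} 65 (1957), 432--446.

\bibitem{Pinkall} U. Pinkall, Dupin hypersurfaces, \emph{Math. Ann.} 270 (1985), 427--440.

\bibitem{Sakai} T. Sakai, Cut loci of Berger's spheres, \emph{Hokkaido Math. J.} 10 (1981), 143--155.

\bibitem{SMAZ} J. Stoye, S. Mataigne, P.-A. Absil and R. Zimmermann, Shortest geodesic loops, sectional curvature, and injectivity radius of the Stiefel manifold, arXiv:2511.01563.

\bibitem{SZ} J. Stoye and R. Zimmermann, On the injectivity radius of the Stiefel manifold: Numerical investigations and an explicit construction of a cut point at short distance, arXiv:2403.03782.

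\bibitem{WL} R. T. Wang and L.-H. Lim, No closed-form formula for Stiefel geodesics, arXiv:2610.37568.

\bibitem{Warner} F. W. Warner, Conjugate loci of constant order, \emph{Ann. of Math.} 86 (1967), 192--212.

\bibitem{Weinstein} A. Weinstein, The cut locus and conjugate locus of a Riemannian manifold, \emph{Ann. of Math.} 87 (1968), 29--41.

\end{thebibliography}

\end{document}
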